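\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\toL}{\overset{\mathcal L}{\to}}
\newcommand{\toP}{\overset{p}{\to}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\title{A Short Proof of the Null Distribution of a Partial Correlation Test for Protein Coevolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contacts between protein residues can be sought by testing whether two positions of a multiple sequence alignment are partially correlated. Yang, Ren, Zhou, Jia and Jernigan (2026) compute Wilks' statistic from group Lasso residuals, and their main theorem approximates its null distribution by a weighted Chi-squared distribution with estimated weights. We give a short, self-contained proof under the same assumptions. One exponential moment and one quadratic inequality bound the difference between the residuals and the true errors. This bound controls both the statistic and the weights, and the central limit theorem finishes the argument. No Lasso oracle inequality, restricted eigenvalue theorem, or limit theorem for canonical correlations is invoked. The dimension may be bounded or divergent, and the limiting covariance may be singular. We also show that a lower bound on the tuning constant cannot be omitted.
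\end{abstract}

\section{Introduction}

Residues that touch in a folded protein often mutate together, so dependence between the columns of a multiple sequence alignment (MSA) carries structural information. Dependence can also pass through other positions. To remove this effect, \citet{yang} regress two one-hot encoded positions on all the others by the multivariate group Lasso, and test whether the two blocks of residuals are correlated. Their Theorem 1, which calibrates this test, is the subject of the present paper.

The difficulty is that the regressions are high-dimensional and are fitted on the data used for testing. Moreover, the errors are only uncorrelated with the regressors and with each other. They need not be centered given the design, and the null distribution depends on fourth moments that must be estimated.

\subsection{Data and partial correlations}

The data form an $N\times D$ matrix $X$ whose rows are independent copies of a centered vector $Z$ with precision matrix $\Omega=\Cov(Z)^{-1}$. The coordinates are divided into consecutive groups $\G_1,\dots,\G_m$ of sizes $d_1,\dots,d_m$, one for each position, with $m\ge3$. The law of $Z$ and all dimensions may depend on $N$. We test the pair $(1,2)$, where $d_1\le d_2$, and write $\G=\G_1\cup\G_2$. Define
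\begin{equation}\label{eq:error}
B=-\Omega_{\G^c,\G}\,\Omega_{\G,\G}^{-1},\qquad
\eps=Z_{\G}-B^TZ_{\G^c}=\Omega_{\G,\G}^{-1}\,(\Omega Z)_{\G},
\end{equation}
where $\Omega_{\G,\G}^{-1}$ is the inverse of the submatrix. Since $\Cov(\Omega Z,Z)=I$ and $\Cov(\Omega Z)=\Omega$,
\begin{equation}\label{eq:orth}
\Cov(\eps,Z_{\G^c})=0,\qquad \Cov(\eps)=\Omega_{\G,\G}^{-1}.
\end{equation}
Split $\eps$ into $\eps^{(1)}\in\mathbb R^{d_1}$ and $\eps^{(2)}\in\mathbb R^{d_2}$. The partial correlation $P^{(1,2)}$ is the matrix of correlations between these two vectors. Thus the null hypothesis $H_0:P^{(1,2)}=0$ says that $\Cov(\eps^{(1)},\eps^{(2)})=0$.

\subsection{Earlier work and contributions}

The closest precursor of the theorem is due to \citet{ren}. For Gaussian data, they show that the covariance matrix of scaled Lasso residuals is within $O_p(s\log D/N)$ of its oracle version, where $s$ is the sparsity. We follow their principle of comparing residuals with errors. \citet{shah} also test with products of residuals, but they control the cross terms through conditional independence, which $H_0$ does not provide. When the errors are observed, the limit of Wilks' statistic is due to \citet{mw}.

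The elementary devices we use are known. The basic inequality for penalized least squares is standard \citep{brt,lounici}. The entrywise comparison of sample and population Gram matrices comes from \citet[Section 10.1]{vdgb}. Our exponential moment is the usual calculation behind Bernstein's inequality \citep[Chapter 2]{vershynin}. Bounding fourth powers of fitting errors by the squared prediction error appears, for example, in \citet{kolesar}.

Our contribution is to arrange these devices into a complete proof with three short steps. (1) A single random variable controls the noise and the design, whether or not $D$ diverges. (2) A single scalar inequality gives everything needed about both regressions. (3) The statistic and its reference variable are shown directly to have the same limit along subsequences, with no intermediate oracle statistic and no analysis of individual eigenvalues.

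\subsection{Organization and notations}

Section \ref{sec:frame} defines the test and states the results. Section \ref{sec:impl} discusses tuning and standardization, and Section \ref{sec:concl} concludes. The entire proof of the theorem is in Section \ref{sec:proof} of the appended supplementary materials. For a vector or matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms; in particular, $\|\cdot\|_2$ is the Frobenius norm. The Kronecker product is $\otimes$, and
\[
\rho=\sqrt{(\log D)/N}.
\]

\section{Statistical framework and main results}\label{sec:frame}

\subsection{Estimation procedure}

With $U=X_{\cdot,\G^c}$ we have $X_{\cdot,\G}=UB+E$, where the rows $\eps_1,\dots,\eps_N$ of $E$ are independent copies of $\eps$. For a matrix $H$ of the same size as $B$, let $H_{ia}$ be the block with rows $\G_i$ and columns $\G_a$. Let $\wh B$ be any minimizer over $H$ of
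\begin{equation}\label{eq:lasso}
\frac1{2N}\|X_{\cdot,\G}-UH\|_2^2+\pen(H),\qquad
\pen(H)=\sum_{i=3}^m\sum_{a=1}^2\lambda_{ia}\|H_{ia}\|_2 .
\end{equation}
This criterion separates over $a$ into the two group Lasso problems of \citet{yang}. Their tuning parameters, modeled on those of \citet{mitra}, are
\begin{equation}\label{eq:lambda}
\lambda_{ia}=C\Big(\sqrt{d_id_a/N}+\sqrt{A\log(m-2)/N}\Big)
\end{equation}
with constants $A$ and $C$. The residual matrix is $\wh E=X_{\cdot,\G}-U\wh B$, with rows $\wh\eps_1,\dots,\wh\eps_N$.

\subsection{The test statistic and its reference distribution}

Partition $\wh S=\wh E^T\wh E/N$ into blocks $\wh S_{ab}$ according to the two positions. If $\wh r_1^2,\dots,\wh r_{d_1}^2$ are the eigenvalues of $\wh S_{11}^{-1}\wh S_{12}\wh S_{22}^{-1}\wh S_{21}$, the statistic is
\[
T_{1,2}=-N\sum_{\ell=1}^{d_1}\log(1-\wh r_\ell^2).
\]
For the reference distribution, put
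\[
\wh\xi_k=\wh\eps_k^{(1)}\otimes\wh\eps_k^{(2)},\qquad
\wh M=\wh S_{11}^{-1/2}\otimes\wh S_{22}^{-1/2},\qquad
\wh\Gamma=\wh M\Big(\frac1N\sum_{k=1}^N\wh\xi_k\wh\xi_k^T\Big)\wh M .
\]
The vector $\wh M\wh\xi_k$ lists the cross products of the whitened residuals, so $\wh\Gamma$ is the matrix denoted $\wh{\Cov(\mathbf Q)}$ by \citet{yang}. Let $\wh\Lambda_1,\dots,\wh\Lambda_{d_1d_2}$ be its eigenvalues, and let $W\sim N(0,I_{d_1d_2})$ be independent of the data. If $\wh S_{11}$ or $\wh S_{22}$ is singular, set $T_{1,2}=0$ and $\wh\Gamma=0$; the proof shows that this event has vanishing probability.

\subsection{Main results on the test statistic}

The following are the four assumptions of \citet{yang}. The constants $\sigma,c_*,d_*$ do not depend on $N$.

\begin{assumption}\label{a1}
$\EE\exp(\mu^TZ)\le\exp(\sigma^2\|\mu\|_2^2/2)$ for every $\mu\in\mathbb R^D$.
\end{assumption}
\begin{assumption}\label{a2}
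For each $i$, at most $s$ of the blocks $\Omega_{\G_i,\G_j}$ are nonzero, and $s\log D=o(\sqrt N)$.
\end{assumption}
\begin{assumption}\label{a3}
The spectrum of $\Omega$ lies in $[1/c_*,c_*]$.
\end{assumption}
\begin{assumption}\label{a4}
Every group size satisfies $d_i<d_*$.
\end{assumption}

Because $s\ge1$ and $D\ge3$, Assumption \ref{a2} gives $\rho\le s\rho\to0$. By Assumption \ref{a3} and \eqref{eq:orth}, the spectra of $\Cov(Z_{\G^c})$ and $\Cov(\eps)$ also lie in $[1/c_*,c_*]$. We use the constants
\[
b=4c_*^4\sigma^2,\qquad K=b^2+3,\qquad C_0=(K+1)\,d_*\sqrt{\log(3d_*)},
\]
which we have not tried to optimize.

\begin{theorem}[\citealp{yang}, Theorem 1]\label{thm}
Suppose Assumptions \ref{a1}--\ref{a4} and $H_0$ hold, and fix $A\ge1$ and $C\ge C_0$ in \eqref{eq:lambda}. Then, for every $x>0$,
\begin{equation}\label{eq:ratio}
\frac{\PP(T_{1,2}\le x)}{\PP\big(\sum_{\ell=1}^{d_1d_2}\wh\Lambda_\ell W_\ell^2\le x\big)}\longrightarrow1\qquad(N\to\infty).
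\end{equation}
If the denominator is computed conditionally on the data, the convergence holds in probability.
\end{theorem}

We have made two conventions of the original statement explicit. First, $x$ is positive, since otherwise the ratio is in general $0/0$. Second, the universal tuning constant $C$, whose value that statement leaves unspecified, is sufficiently large. Proposition \ref{prop:small} shows that some such condition is necessary.

The proof uses the following fact about the group Lasso, and no other. It does not require $H_0$.

\begin{proposition}\label{prop:res}
Under Assumptions \ref{a1}--\ref{a4}, with $A\ge1$ and $C\ge C_0$, the matrix $\Delta=E-\wh E$ satisfies
\[
\|\Delta\|_2^2+\|E^T\Delta\|_\infty=O_p(s\log D)=o_p(\sqrt N).
\]
\end{proposition}

\subsection{Comparison with the original argument}

The proof of \citet{yang} is in a supplement that we were unable to consult, so we compare with the route described in their main text. We know of no other proof. That route uses an estimation error theorem for the multivariate group Lasso (their Theorem F.1), the expansion and limit theorem of \citet{mw} for the oracle statistic, a passage from oracle errors to residuals, and a justification of the estimated weights.

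Here the regression theory is replaced by the two inequalities \eqref{eq:upper} and \eqref{eq:lower}, one of which is substituted into the other. The oracle statistic is not introduced, because $T_{1,2}$ is to first order the squared length of an asymptotically normal vector. The weights need no further regression estimate, because
\[
\frac1N\sum_k\|\wh\eps_k-\eps_k\|_2^4\le\frac{\|\Delta\|_2^4}{N}.
\]
Their individual values play no role, because the reference variable has the law of $W^T\wh\Gamma W$. The only limit theorem imported, apart from the routine rules of weak convergence, is the central limit theorem in a fixed dimension.

\section{Implementation issues}\label{sec:impl}

The two results of this section are not used in the proof of Theorem \ref{thm}. The first concerns tuning. A small penalty is known to spoil the prediction rate of the Lasso \citep{bellec}, and it can also invalidate the test.

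\begin{proposition}\label{prop:small}
If $A,C>0$ and $AC^2<1$, there are distributions satisfying Assumptions \ref{a1}--\ref{a4} and $H_0$ for which the ratio in \eqref{eq:ratio} tends to $0$ for every $x>0$.
\end{proposition}

This is a worst-case asymptotic statement. It does not assess the empirically tuned constants that \citet{yang} use for protein data.

The second result concerns preprocessing. The theorem is formulated for independent rows, whereas in practice each column is standardized by its sample mean and standard deviation.

\begin{proposition}\label{prop:std}
Suppose the coordinates of $Z$ have unit variance and $C\ge2C_0$. Then Theorem \ref{thm} remains true when the test is computed from the empirically standardized columns of $X$.
\end{proposition}

\section{Conclusions and discussions}\label{sec:concl}

The null distribution of the test follows from the bound $\|\Delta\|_2^2+\|E^T\Delta\|_\infty=o_p(\sqrt N)$. Any other regression method that satisfies this bound can replace the group Lasso, with no change to Section \ref{sec:limit}. The same argument covers the Pillai and Hotelling--Lawley statistics, $N\sum_\ell\wh r_\ell^2$ and $N\sum_\ell\wh r_\ell^2/(1-\wh r_\ell^2)$, which differ from $T_{1,2}$ by $O_p(1/N)$ under $H_0$. It gives no rate of convergence, and it does not address the far tails needed for simultaneous testing of all pairs.

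\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

\subsection{One exponential moment}

The rows of the $N\times D$ matrix $V=(E,U)$ are independent copies of $v=(\eps^T,Z_{\G^c}^T)^T$. Define
\[
\delta=\|V^TV/N-\Cov(v)\|_\infty .
\]
By \eqref{eq:orth}, $\delta$ bounds the entries of both $U^TE/N$ and $U^TU/N-\Cov(Z_{\G^c})$.

\begin{lemma}\label{lem}
There is a nonnegative $\zeta=O_p(1)$ such that $\delta\le(K+\zeta/D)\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:error}, each $v_j$ equals $\mu^TZ$ with $\|\mu\|_2\le c_*^2$, so $\EE e^{tv_j}\le e^{bt^2/8}$ for all $t$. With an independent standard normal $g$,
\begin{equation}\label{eq:square}
\EE e^{v_j^2/b}=\EE e^{\sqrt{2/b}\,gv_j}\le\EE e^{g^2/4}=\sqrt2 .
\end{equation}
Let $\chi=v_jv_l-\EE v_jv_l$. Since $2|v_jv_l|\le v_j^2+v_l^2$, the Cauchy--Schwarz and Jensen inequalities give $\EE e^{|\chi|/b}\le2$. For large $N$ we have $b\rho\le1$, and the exponential series yields
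\[
\EE e^{\pm\rho\chi}\le1+b^2\rho^2\big(\EE e^{|\chi|/b}-1\big)\le e^{b^2\rho^2}.
\]
Multiply over the $N$ rows, then sum over the $D^2$ entries and the two signs. As $N\rho^2=\log D$,
\[
\EE D^{\delta/\rho}=\EE e^{N\rho\delta}\le2D^{2+b^2}=2D^{K-1}.
\]
Thus $\zeta=D^{\delta/\rho-K+1}$ has mean at most $2$. The inequality $y\le D^y$ at $y=\delta/\rho-K$ gives the claim.
\end{proof}

\subsection{One quadratic inequality: proof of Proposition \ref{prop:res}}

From $m\le D\le3d_*(m-2)$ and $C\ge C_0$, the tuning parameters satisfy
\[
(K+1)d_*\rho\le\lambda_{ia}\le C_1\rho,\qquad C_1=C(d_*+\sqrt A).
\]
Let $H=\wh B-B$, so that $\Delta=UH$. Comparing the values of \eqref{eq:lasso} at $\wh B$ and $B$ gives
\[
\frac{\|\Delta\|_2^2}{2N}\le\frac{\tr(E^TUH)}{N}+\pen(B)-\pen(B+H).
\]
By Lemma \ref{lem} and $\|H\|_1\le D\|H\|_2$, the trace term is at most $\delta\|H\|_1\le K\rho\|H\|_1+\zeta\rho\|H\|_2$. By \eqref{eq:error}, $B$ has at most $4s$ nonzero blocks. The triangle and Cauchy--Schwarz inequalities, with $\|H_{ia}\|_1\le d_*\|H_{ia}\|_2$, therefore give
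\[
\pen(B)-\pen(B+H)\le2\sum_{B_{ia}\ne0}\lambda_{ia}\|H_{ia}\|_2-\pen(H)
\le4C_1\sqrt s\,\rho\|H\|_2-(K+1)\rho\|H\|_1 .
\]
Hence, with $\tau=\zeta+4C_1\sqrt s=O_p(\sqrt s)$,
\begin{equation}\label{eq:upper}
\psi:=\frac{\|\Delta\|_2^2}{2N}+\rho\|H\|_1\le\tau\rho\|H\|_2 .
\end{equation}
In the other direction,
\begin{equation}\label{eq:lower}
\frac{\|H\|_2^2}{c_*}\le\tr\big(H^T\Cov(Z_{\G^c})H\big)
\le\frac{\|\Delta\|_2^2}{N}+\delta\|H\|_1^2\le2\psi+\frac{\delta\psi^2}{\rho^2}.
\end{equation}
Substituting \eqref{eq:lower} into the square of \eqref{eq:upper}, we obtain
\[
(1-c_*\tau^2\delta)\,\psi^2\le2c_*\tau^2\rho^2\,\psi .
\]
Since $\tau^2\delta=O_p(s\rho)=o_p(1)$, it follows that $N\psi=O_p(s\log D)$. Finally, $\|\Delta\|_2^2\le2N\psi$ and $\|E^T\Delta\|_\infty\le N\delta\|H\|_1\le(\delta/\rho)N\psi$, where $\delta/\rho=O_p(1)$. \qed

\subsection{The common limit}\label{sec:limit}

Let $\xi_k=\eps_k^{(1)}\otimes\eps_k^{(2)}$, which is centered under $H_0$. By \eqref{eq:square}, every moment of $\eps_k$ and $\xi_k$ is bounded in $N$. It suffices to show that each subsequence has a further subsequence along which the theorem holds. We may therefore assume that $d_1,d_2$ are fixed, that $\Cov(\eps^{(a)})\to\Sigma_a$ for $a=1,2$, and that $\Cov(\xi_1)\to\Xi$. Both $\Sigma_a$ are positive definite. Put $M=\Sigma_1^{-1/2}\otimes\Sigma_2^{-1/2}$ and $\Gamma=M\Xi M$. We claim that
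\begin{equation}\label{eq:three}
\wh S_{aa}\toP\Sigma_a,\qquad
\frac1{\sqrt N}\sum_k\wh\xi_k\toL N(0,\Xi),\qquad
\frac1N\sum_k\wh\xi_k\wh\xi_k^T\toP\Xi .
\end{equation}

With errors in place of residuals, the first and third limits follow from Chebyshev's inequality. The second is then the Lindeberg--Feller theorem for row-wise i.i.d.\ centered vectors with convergent covariance and bounded fourth moments; the limit may be singular \citep[Proposition 2.27]{vdv}. Passing to residuals preserves the first two limits, because Proposition \ref{prop:res} gives
\[
\wh E^T\wh E-E^TE=\Delta^T\Delta-E^T\Delta-\Delta^TE=o_p(\sqrt N).
\]
In the third, each entry is an average of products of four coordinates. By H\"older's inequality it changes by at most $(\alpha+\beta)^4-\alpha^4$, where $\alpha,\beta\ge0$ are given by
\[
\alpha^4=\frac1N\sum_k\|\eps_k\|_2^4=O_p(1),\qquad
\beta^4=\frac1N\sum_k\|\wh\eps_k-\eps_k\|_2^4\le\frac{\|\Delta\|_2^4}{N}=o_p(1).
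\]
This proves \eqref{eq:three}. In particular, $\wh M\toP M$ and $\wh\Gamma\toP\Gamma$.

The $\wh r_\ell$ are the singular values of $\wh S_{11}^{-1/2}\wh S_{12}\wh S_{22}^{-1/2}$, whose entries form the vector $N^{-1}\wh M\sum_k\wh\xi_k$. Therefore
\[
N\sum_\ell\wh r_\ell^2=\Big\|\wh M\frac1{\sqrt N}\sum_k\wh\xi_k\Big\|_2^2\toL W^T\Gamma W .
\]
Thus $\wh r_\ell^2=O_p(1/N)$, and $-\log(1-u)=u+O(u^2)$ gives $T_{1,2}\toL W^T\Gamma W$.

Fix $x>0$ and let $F(R)=\PP(W^TRW\le x)$ for positive semidefinite $R$. The variable $W^TRW$ is either zero or has a density, so it has no atom at $x$. It follows that the numerator of \eqref{eq:ratio} tends to $F(\Gamma)$, and that $F$ is continuous. By rotation invariance of $W$, the conditional denominator equals $F(\wh\Gamma)$, which tends to $F(\Gamma)$ in probability. By bounded convergence, the unconditional denominator $\EE F(\wh\Gamma)$ has the same limit. Finally, $F(\Gamma)>0$, since $\{w:w^T\Gamma w\le x\}$ contains a neighborhood of the origin. \qed

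\section{Proofs for Section \ref{sec:impl}}

\subsection{Proof of Proposition \ref{prop:small}}

Take $m=D=N+2$ and all $d_i=1$. Let $\eta,\theta$ be uniform signs and $g\sim N(0,I_N)$, all independent, and set
\[
Z=\big(\eta,\ \theta\eta,\ \sqrt2\,\mathbf 1\{\theta=-1\}\,g^T\big)^T .
\]
Then $\Cov(Z)=I$, and conditioning on $\theta$ verifies Assumption \ref{a1} with $\sigma^2=2$. So all assumptions hold with $s=1$, as does $H_0$. Every tuning parameter equals $\lambda=C(1+\sqrt{A\log N})/\sqrt N$.

Let $n$ be the number of rows with $\theta=-1$. Let $y\in\{\pm1\}^n$ and $U_-$ be the first response and the design on these rows. On the other rows the design vanishes and both residuals equal $\eta$. On these $n$ rows the two responses are $y$ and $-y$. Lasso fitted values are unique, so the residuals are $u$ and $-u$ for some $u$ with $\|u\|_2^2\le n$. Consequently,
\[
N\wh S_{12}=N-n-\|u\|_2^2,\qquad \wh S_{11}=\wh S_{22}\le1 .
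\]

Given the signs, the coordinates of $z=U_-^Ty/N$ are independent $N(0,2n/N^2)$ variables. Fix $\kappa$ with $1/2<\kappa<1-AC^2/2$, and let $J=\{j:|z_j|\ge\lambda+N^{-1/2}\}$. With probability $1-o(1/N)$,
\[
|2n-N|\le\sqrt N\log N,\qquad \|U_-\|_{\rm op}^2\le18N,\qquad |J|\ge N^\kappa .
\]
The first bound is Hoeffding's inequality. The second holds because an $n\times N$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt N+t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{ds}. For the third, condition on signs satisfying the first bound. Then $|J|$ is binomial with mean $N^{1-AC^2/2+o(1)}$, and Chernoff's bound applies.

On this event, take $\gamma_j=\operatorname{sign}(z_j)/(18\sqrt N)$ for $j\in J$ and $\gamma_j=0$ otherwise. Comparing the Lasso solution with $\gamma$ gives
\[
\frac{\|u\|_2^2}{2N}\le\frac n{2N}-z^T\gamma+9\|\gamma\|_2^2+\lambda\|\gamma\|_1
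\le\frac n{2N}-\frac{|J|}{36N}.
\]
Hence $N\wh S_{12}\ge N^\kappa/18-\sqrt N\log N$, and $T_{1,2}\ge N\wh S_{12}^2>x$ for all large $N$. The numerator of \eqref{eq:ratio} is thus $o(1/N)$. On the other hand, $\sum_k\wh\xi_k^2\le N^2\wh S_{11}\wh S_{22}$, so $\wh\Lambda_1\le N$ always. The denominator is at least $\PP(NW_1^2\le x)$, which is of order $N^{-1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:std}}

The standardized data are $\Pi XL$, where $\Pi$ is the centering projection and $L$ is the diagonal matrix of inverse sample standard deviations. By Assumption \ref{a1} and a union bound, the column means of $X$ and $V$ are uniformly $O_p(\rho)$. The proof of Lemma \ref{lem} applies also to $Z$, so $\|L-I\|_\infty=o_p(1)$.

The standardized regression has errors and design $\wt V=(\wt E,\wt U)=\Pi VL$. Its coefficient matrix $L_{\G^c,\G^c}^{-1}BL_{\G,\G}$ has the same zero blocks as $B$. The matrix $L\Cov(v)L$ still has a zero error--design block. With probability tending to one, its design block has smallest eigenvalue at least $1/(2c_*)$, and
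\[
\|\wt V^T\wt V/N-L\Cov(v)L\|_\infty\le2\delta+\rho\le(2K+1+2\zeta/D)\rho .
\]
Since $C\ge2C_0$, the proof of Proposition \ref{prop:res} applies to $\wt E-\wh E$, with $K,\zeta,c_*$ replaced by $2K+1,2\zeta,2c_*$. The column means of $E$ are $O_p(N^{-1/2})$, so
\[
\wh E^T\wh E=L_{\G,\G}E^TEL_{\G,\G}+o_p(\sqrt N),\qquad
\frac1N\sum_k\|\wh\eps_k-\eps_k\|_2^4=o_p(1).
\]
As $L_{\G,\G}\toP I$, these two relations give \eqref{eq:three}, and the rest of Section \ref{sec:limit} is unchanged. \qed

\end{document}
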